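# A threshold for the reliability of edge counts in sparse Gaussian gene networks and an algorithm for motif frequencies without enumeration

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** Ott *et al.* (2005) found experimentally that subgraphs shared by the $m$ best-scoring networks (motifs) are more reliable than the optimal network. We ask when this can be proved, how large $m$ has to be, and whether such an $m$ is computationally accessible.

**Results:** We consider $n$ genes in a sparse, well-conditioned Gaussian network with uniformly detectable edges, measured on between $\ln^3 n$ and $n^{1-\delta}$ arrays. Networks are scored by BIC or a similarly penalized likelihood, with a limit on the number of parents that leaves room for linearly many extra edges. We prove that the optimal network fills nearly all of this room with false edges. For $m$ below an explicit upper limit, the undirected edge frequencies in the $m$ best networks approach the true network, with squared error $o(n)$, if and only if $(\ln m)/n\to\infty$. No enumeration running in single-exponential time can reach this range.

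We also show that enumeration is unnecessary. For every decomposable score, a randomized algorithm with $2^n\operatorname{poly}(n,1/\varepsilon)$ operations estimates the frequency of every subgraph among the $m$ best networks to within $\varepsilon$, for all $m$ at once. For score-equivalent scores, it does the same for the $m$ best equivalence classes.

## INTRODUCTION

An optimal Bayesian network on $n$ genes can be found in time $2^n\operatorname{poly}(n)$ (Ott *et al.*, 2004), but expression data rarely single out one network. Ott *et al.* (2005) therefore enumerated the $m$ best networks and extracted their frequent subgraphs. These motifs agreed with known regulation better than optimal networks did, and they improved as $m$ grew.

Enumeration has since been developed for networks (Tian *et al.*, 2010), for equivalence classes (Chen and Tian, 2014; Chen *et al.*, 2016) and for all networks near the optimum (Liao *et al.*, 2019). All of these methods list the networks over which they average. Averages over the whole posterior can be computed in about $3^n$ steps (Tian and He, 2009) or estimated from samples in $O(2.829^n)$ expected time (Harviainen and Koivisto, 2024). Those algorithms need weights that factorize over the genes, which membership among the $m$ best does not. Simulations continue to favour consensus networks over the optimal one (Suter *et al.*, 2021), but we know of no consistency theorem for the consensus of the $m$ best when genes outnumber arrays.

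We address the computational and the statistical question in turn. First, we remove the dependence of the running time on $m$, at the price of a small error in the frequencies (Theorem 1). Second, for sparse Gaussian networks under conditions (A1)–(A4) below, we determine where edge frequencies become consistent: $m$ has to be super-exponential in $n$ (Theorem 2). Under those conditions, the single choice $m=\lceil\exp(n\sqrt{\ln n})\rceil$ works for every target network, even with no complexity penalty.

The algorithm builds on approximate counting for automata (Arenas *et al.*, 2021). From Meel and de Colnet (2025) we take the reuse of samples along canonical derivations and a substitution argument that controls their dependence. We extend that argument from cardinalities to ranks. Keeping an item with probability inversely proportional to its rank is familiar from Cohen (1997). Rounded counting functions come from Gopalan *et al.* (2011) and Mihalák *et al.* (2016), where each solution corresponds to one path of a dynamic program. A network corresponds to one path for each of its topological orders, so we can use their method only for parent sets. The statistical proof is guided by the random energy model (Derrida, 1981).

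## METHODOLOGY

Let $G=\{1,\dots,n\}$ be the set of genes and $s:G\times2^G\to\mathbb R\cup\{\infty\}$ a score function. A *network* on $A\subseteq G$ is a directed acyclic graph (DAG) on $A$ whose score $\sum_{g\in A}s(g,P_g)$ is finite, where $P_g$ is the parent set of $g$. Lower scores are better. Arithmetic operations, comparisons, biased coin flips and evaluations of $s$ have unit cost.

Two DAGs are *equivalent* if they have the same adjacencies and v-structures (Verma and Pearl, 1990). The function $s$ is *score-equivalent* if equivalent DAGs on the same gene set have equal scores.

We treat two cases together. In the first, a *model* is a network. In the second, $s$ is score-equivalent and a model is an equivalence class of networks, stored as any of its members.

### Ranking models

**DEFINITION 1.** In the first case, assign distinct powers of two to the ordered pairs of genes, and let $\operatorname{code}(g,P)$ be the sum of those assigned to $(h,g)$ for $h\in P$. In the second case, assign them to the sets $W$ of two or three genes, and sum over all $W$ with $g\in W\subseteq P\cup\{g\}$. The *key* of $(g,P)$ is the pair $(s(g,P),\operatorname{code}(g,P))$. The key of a network is the sum of the keys of all $(g,P_g)$.

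By acyclicity, no power of two occurs twice in the code of a network. In the second case, the code records the adjacencies and the triples that form a triangle or a v-structure (cf. Studený *et al.*, 2010). In both cases, therefore, two networks on $A$ represent the same model exactly when their codes agree.

We sort the models on $A$ lexicographically by key and write $\operatorname{rank}(x)$ for the position of $x$. This also fixes how ties in score are broken.

**DEFINITION 2.** For a model $y$ on $B$, a gene $g\notin B$ and $P\subseteq B$ with $s(g,P)<\infty$, let $y+(g,P)$ be the model obtained by appending $g$ with parents $P$. The *last gene* of a nonempty model $x$ is the smallest gene that is a sink in some network representing $x$. If $g$ is the last gene and $x=y+(g,P)$, we call $y$ the *predecessor* of $x$.

The triple $(y,g,P)$ is unique: $P$ is the set of neighbours of $g$, and the key of $y$ follows by subtraction.

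The last gene can be found in polynomial time. To test whether $h$ can be a sink, turn all edges at $h$ towards $h$ and check whether the code is unchanged. This test is correct because equivalent DAGs remain equivalent when $h$ is deleted.

The next lemma is the form of the combinatorial explosion noted by Ott *et al.* (2005) that we need.

**LEMMA 1.** *Let $y$ be a model on $B$. Let $\mathcal Z$ be a set of models on $A\supseteq B$, each of rank at most $r$ and each obtained from $y$ by successively appending genes. Then $\operatorname{rank}(y)\,|\mathcal Z|\le r$.*

**PROOF.** For each $x\in\mathcal Z$, fix a sequence of appended genes and parent sets that leads from $y$ to $x$. Apply the same sequence to any model $y'$ on $B$ with $\operatorname{rank}(y')\le\operatorname{rank}(y)$. The result has key
$$\operatorname{key}(x)-\operatorname{key}(y)+\operatorname{key}(y')\le\operatorname{key}(x),$$
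so its rank is at most $r$. The bits of its code that involve only genes of $B$ determine $y'$, and its key then determines $x$. Hence all these models are distinct. ∎

### Drawing parent sets

**LEMMA 2.** *After $2^n\operatorname{poly}(n)$ operations, the following is available for every $g$ and $B\subseteq G\setminus\{g\}$. The sets $P\subseteq B$ with $s(g,P)<\infty$ are partitioned into $O(n^2)$ bins, each with a number $c\ge1$. If the bin contains the set with the $j$-th smallest key, then $c\le3j$. A polynomial-time trial returns each member of a given bin with probability exactly $1/c$, and otherwise returns nothing.*

**PROOF.** Fix $g$. Let $\mathcal P(B,i)$ consist of the sets $P\subseteq B$ of finite score that contain every member of $B$ larger than $i$. Thus $\mathcal P(B,0)\subseteq\{B\}$. For $i\ge 1$, the family $\mathcal P(B,i)$ is the disjoint union of $\mathcal P(B,i-1)$ and, if $i\in B$, of $\mathcal P(B\setminus\{i\},i-1)$.

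Let $c_{B,0}(\tau)$ count the members of $\mathcal P(B,0)$ with key at most $\tau$. Obtain $c_{B,i}$ by adding the functions of its one or two parts and rounding positive values up to a power of $1+1/n$. These are nondecreasing step functions with $O(n^2)$ steps, so all can be computed in the stated time. Each exceeds the true count by a factor of at most $(1+1/n)^n<3$.

Given $\tau$, descend from $(B,n)$. At $(B',i)$, move to each part with probability equal to its function value at $\tau$ divided by $c_{B',i}(\tau)$, and give up with the remaining probability. The product telescopes, so each set with key at most $\tau$ is reached with probability $1/c_{B,n}(\tau)$.

The bins correspond to the maximal intervals on which $c_{B,n}$ has a constant positive value $c$. A trial descends with $\tau$ at the right end of the interval, approached from the left, and accepts only keys inside the interval. ∎

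The algorithm is given in Table 1. It keeps a short weighted list for every gene set, in which an entry of weight $w$ stands for $w$ models. The integer $K$ is chosen below.

**Table 1.** The algorithm

| Step | Action |
|---|---|
| 1 | Prepare the bins of Lemma 2. |
| 2 | Let the list of $\emptyset$ contain the empty model with weight 1. |
| 3 | For $t=1,\dots,n$, perform Steps 3a and 3b. |
| 3a | For each $B$ of size $t-1$, each entry $(y,w)$ of its list, each $g\notin B$ and each bin of $(g,B)$, make $K$ independent trials. When a trial returns $P$ and $g$ is the last gene of $y+(g,P)$, add this model with weight $wc/K$ to the list of $B\cup\{g\}$. |
| 3b | For each $A$ of size $t$, merge equal models by adding their weights, and sort by key. For an entry $(x,w)$, let $R(x)$ be the total weight up to and including it. Independently keep each entry with probability $p=\min(1,Kw/R(x))$, giving it weight $w/p$. |
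| 4 | Return the list of $G$. |

### Correctness

Let $\mathcal F$ be a family of properties of models on $G$ that includes the property that always holds. The main example is "contains $M$" for every edge set $M$, for which $\ln|\mathcal F|=O(n^2)$.

**THEOREM 1.** *Let $0<\varepsilon<1$. In either case above, $2^n\operatorname{poly}(n,1/\varepsilon,\ln|\mathcal F|)$ operations suffice to compute a sorted weighted list of $\operatorname{poly}(n,1/\varepsilon,\ln|\mathcal F|)$ models with the following guarantee. With probability at least $1-2^{-n}$, for every $F\in\mathcal F$ and every $m$ up to the number of models, the total weight of the entries of rank at most $m$ with property $F$ is within $\varepsilon m$ of the number of models of rank at most $m$ with property $F$.*

**PROOF.** A *test* consists of a gene set $A$, a number $r$ and a set $\mathcal X$ of models of one of two kinds:

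- the $r$ best models on $A$;
- for $A=G$, those among the $r$ best that have a given property in $\mathcal F$.

There are at most $2^{O(n^2)}|\mathcal F|$ tests.

For a test, let $E(y)$ count the members of $\mathcal X$ from which $y$ is reached by taking predecessors zero or more times. By Lemma 1,
$$\operatorname{rank}(y)\,E(y)\le r. \tag{1}$$
Until layer $|A|$ is finished, we follow the sum $S=\sum wE(y)$ over all entries $(y,w)$ of the current layer. Initially $S=|\mathcal X|$. In layer $|A|$, it is the total weight of the listed members of $\mathcal X$. It therefore suffices to show that, for all tests, each execution of Step 3a or 3b changes $S$ by at most $\varepsilon r/(2n)$.

Condition on a history in which this has held so far. Then $S\le2r$ for every test. In particular, for any model $y$ in the current layer, the total weight up to and including $y$ in its list is at most $2\operatorname{rank}(y)$.

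Step 3a preserves the expectation of $S$, because every model arises from exactly one triple $(y,g,P)$ with $g$ its last gene. Suppose a trial adds $x=y+(g,P)$, where $P$ has the $j$-th smallest key. Applying Lemma 1 to the $j$ best parent sets gives $j\operatorname{rank}(y)\le\operatorname{rank}(x)$. By (1), the trial contributes
$$\frac{wc}{K}E(x)\le\frac{6j\operatorname{rank}(y)E(x)}{K}\le\frac{6r}{K}.$$

Step 3b also preserves the expectation. An entry with $p=1$ is unchanged. Any other entry contributes either $0$ or $R(x)E(x)/K\le2r/K$.

In both steps, the new value of $S$ is a constant plus a sum of independent variables in $[0,6r/K]$ with total mean at most $2r$. By Bernstein's inequality, the permitted change is exceeded with probability at most
$$2\exp\!\big(-\varepsilon^2K/(104n^2)\big).$$
Take $K$ to be a sufficiently large multiple of $n^2(n^2+\ln|\mathcal F|)/\varepsilon^2$. A union bound over all tests and steps gives failure probability at most $2^{-n-1}$.

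It remains to bound the list lengths. All weights are at least $K^{-n}$, and in the absence of failure each list has total weight at most $2^{n^2+1}$. The expected length after Step 3b is therefore at most
$$K\sum_{(x,w)}\frac{w}{R(x)}\le K\big(1+\ln(2^{n^2+1}K^n)\big).$$
We abort if a list exceeds twice the right-hand side. By Chernoff's bound, this has probability at most $2^ne^{-K/3}\le2^{-n-1}$. The bound on the running time follows. ∎

The ranks of the entries need not be known in order to use the list. The entries of rank at most $m$ form an initial segment whose weight is within $\varepsilon m$ of $m$. Reading the first $m$ units of weight, splitting an entry if necessary, thus gives every frequency among the $m$ best models to within $2\varepsilon$.

Every nonnegative weighting that decreases with rank is a nonnegative combination of the indicators of the $m$ best. The same list therefore approximates averages with weights $e^{-\text{score}}$. In particular, it gives posterior probabilities under a uniform prior on equivalence classes, a task for which we know of no earlier single-exponential algorithm.

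## EVALUATING EDGE COUNTS IN LARGE NETWORKS

### Data and score function

The data are $q$ independent arrays from a centred Gaussian distribution. Let $X_g\in\mathbb R^q$ hold the measurements of gene $g$, and let $\mathrm{RSS}(g,P)$ be the residual sum of squares of $X_g$ regressed on $X_P=(X_h)_{h\in P}$. For $|P|\le d$ we set
$$s(g,P)=s_0(g,P)+\lambda|P|,\qquad s_0(g,P)=\frac q2\ln\frac{\mathrm{RSS}(g,P)}q .$$
Larger parent sets have infinite score. The penalties $\lambda=\frac12\ln q$, $\lambda=1$ and $\lambda=0$ give BIC, AIC and maximum likelihood. The score is score-equivalent, since it is preserved by covered edge reversals (Chickering, 1995).

### Target networks

Fix an integer $d\ge1$ and $0<\delta<1$, and let $n\to\infty$. We assume the following.

- **(A1)** The distribution factorizes according to a DAG $T$ with at most $d$ parents per gene, and $D:=dn-|T|\ge\delta n$, where $|T|$ is the number of edges.
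- **(A2)** The correlation matrix $\Sigma$ has all eigenvalues in $[\delta,1/\delta]$.
- **(A3)** Genes adjacent in $T$ have partial correlation at least $\delta$ in absolute value, given any set of at most $d$ other genes.
- **(A4)** $\ln^3n\le q\le n^{1-\delta}$ and $0\le\lambda\le(1-\delta)\ln n$.

For example, (A2) and (A3) hold for some $\delta$ when $T$ has bounded degree, the noise variances are one, and all edge weights have absolute value in $[b/2,b]$ for a small enough constant $b$.

### A threshold for the number of networks

Call an unordered pair of genes *true* if it is adjacent in $T$, and *false* otherwise. Let $f_m(e)$ be the fraction of the $m$ best networks in which the pair $e$ is adjacent, and put
$$\operatorname{err}(m)=\sum_{e\text{ true}}(1-f_m(e))^2+\sum_{e\text{ false}}f_m(e)^2 .$$
For $m=1$, this counts the wrong and missing adjacencies of the optimal network.

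**THEOREM 2.** *Assume (A1)–(A4), and let $m=m(n)$ satisfy $\ln m\le(1-\delta)D\ln n$. For every $\eta>0$ there are constants $C,c>0$ such that the following hold with probability at least $1-\eta$ for all large $n$.*

*(a) The number of false edges in the optimal network is within $Cn/\ln n$ of $D$.*

*(b) If $\ln m=O(n)$, then $\operatorname{err}(m)\ge cn$.*

*(c) If $(\ln m)/n\to\infty$, then each of the $m$ best networks lacks at most $Cn/\sqrt{\ln n}$ true pairs, and*
$$\operatorname{err}(m)\le\frac{Cn}{\ln((\ln m)/n)} .$$

*The same holds for the $m$ best equivalence classes.*

In the stated range of $m$, therefore, $\operatorname{err}(m)/n\to0$ in probability exactly when $(\ln m)/n\to\infty$.

To express this in terms of motifs, fix $0<\theta<1$ and let $M_\theta=\{e:f_m(e)\ge\theta\}$. In case (c), $M_\theta$ differs from the set of true pairs in at most $\operatorname{err}(m)/\min(\theta,1-\theta)^2=o(n)$ places. Every subgraph shared by a fraction $\theta$ of the networks lies in $M_\theta$, so it has $o(n)$ false edges.

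Ott *et al.* (2005) cautioned that individually frequent edges need not occur together. In case (c), every one of the $m$ networks contains all but $o(n)$ edges of $M_\theta$.

### Fit and overfit

We now prove Theorem 2. An event is *likely* if it has probability at least $1-\eta$ for large $n$. We use a bounded number of likely events, so rescaling $\eta$ gives the theorem. Positive constants $C,c$ may depend on $d,\delta,\eta$ and may change from line to line. Put
$$\ell=\ln n,\qquad a=\ell-\tfrac12\ln\ell,\qquad\rho=\sqrt{\ell/q}\le1/\ell .$$
The number $a$ is the typical gain in log-likelihood from the best of $n$ irrelevant parents.

Rescaling genes shifts all network scores equally, so we assume unit variances. By (A2),
$$\sum_h\Sigma_{gh}^2\le1/\delta\quad\text{for every }g. \tag{2}$$
Together with (A3), this shows that $T$ has bounded degree. By Bernstein's inequality, it is likely that $\hat\Sigma_{gh}=\langle X_g,X_h\rangle/q$ satisfies
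$$\max_{g,h}|\hat\Sigma_{gh}-\Sigma_{gh}|\le C\rho. \tag{3}$$

Let $p(g\mid P)$ be the true conditional density of $X_g$ given $X_P$, evaluated at the data. The *overfit* $\omega(g,P)\ge0$ is the maximized log-likelihood of the regression minus $\ln p(g\mid P)$.

Write $X_g$ as a linear combination of $X_P$ plus $\sigma z$, where $z$ is standard normal in $\mathbb R^q$ and independent of $X_P$. Let $W$ be the squared length of the projection of $z$ on the span of $X_P$, and let $U=|z|^2-W$. Then
$$\omega(g,P)=\frac W2+\frac q2\Big(\frac Uq-1-\ln\frac Uq\Big)\ge\frac W2. \tag{4}$$
Given $X_P$, the variables $W$ and $U$ are independent and chi-squared, with $k=|P|$ and $q-k$ degrees of freedom. For fixed $0<t<1$, integration and Stirling's formula give
$$\mathbb E e^{t\omega}=\Big(\frac q{2e}\Big)^{tq/2}(1-t)^{-(1-t)q/2}\,\frac{\Gamma\big(((1-t)q-k)/2\big)}{\Gamma\big((q-k)/2\big)}\;\longrightarrow\;(1-t)^{-(k+1)/2}. \tag{5}$$

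For a network $N$, the product $p_N=\prod_gp(g\mid P_g)$ is a probability density, and $p_T$ is the true one. Let $\Lambda(N)=\ln(p_N/p_T)$. We define the *merit*
$$\Phi(N)=\Lambda(N)+\sum_g\omega(g,P_g)+\lambda(dn-|N|)-aD .$$
It equals minus the score, up to a term that does not depend on $N$.

Split $P_g$ into the set $A_g$ of parents adjacent to $g$ in $T$ and the remaining set $Q_g$. We say that $g$ has $k_g=d-|A_g|$ *slots*. Each member of $Q_g$ fills one slot, and the others are empty. Filled slots correspond to false edges. If $N$ lacks $\mu(N)$ true pairs, it has $D+\mu(N)$ slots in all.

### Many networks score well

**LEMMA 3.** *There is a constant $C_0$ for which the following is likely. For every integer $u$ with $0\le u\le(1-\delta/2)\ell$, at least $(u+1)^De^{uD-C_0n}$ networks have merit at least $-uD-C_0n$.*

**PROOF.** We fill the slots of $T$ with genes that come earlier in a fixed topological order of $T$. Every resulting network has $\Lambda=0$.

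*Candidate parents.* Let $g$ have position $i>n/\ell$, and let $z_g$ be its standardized noise vector in $T$. For each earlier gene $h$ that is not a parent of $g$ in $T$, put $\zeta_h=\langle X_h,z_g\rangle/|z_g|$. Since $z_g$ is independent of the earlier genes, the $\zeta_h$ are centred and jointly Gaussian with covariances $\Sigma_{hh'}$.

Let $a_g=a-\ln(n/i)$ and $J=\lfloor(1-\delta/8)\ell\rfloor$. For $0\le j\le J$, define the disjoint sets
$$I_j=\{h:\ a_g-j\le\zeta_h^2/2<a_g-j+1\}.$$
The density of $\zeta_h^2/2$ is $e^{-x}/\sqrt{\pi x}$, which gives $\mathbb E|I_j|\ge ce^j$.

For an even function $\varphi$, the Hermite expansion gives $\operatorname{Cov}(\varphi(\zeta_h),\varphi(\zeta_{h'}))\le\Sigma_{hh'}^2\operatorname{Var}\varphi(\zeta_h)$. Hence $\operatorname{Var}|I_j|\le\mathbb E|I_j|/\delta$ by (2). Let $y_g$ be the least integer $y\ge0$ such that $|I_j|\ge2de^{j-y}$ for all $y\le j\le J$. Chebyshev's inequality, summed over $j$, gives $\Pr(y_g>y)\le Ce^{-y}$.

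Call two genes *close* if their correlation exceeds $1/\ell$ in absolute value. Each gene is close to at most $\ell^2/\delta$ genes. For $h\ne h'$, the variances of $\zeta_h\pm\zeta_{h'}$ are at most $4-2\delta$ by (A2). The probability that both $\zeta_h^2/2$ and $\zeta_{h'}^2/2$ reach $(1-\delta/4)\ell$ is therefore at most $4n^{-1-\delta/4}$.

Call $g$ *good* if all of the following hold:

- $i>n/\ell$ and $y_g\le\ln\ell$;
- $|z_g|^2\ge q(1-C/\ell)$;
- no two distinct close candidates both reach $(1-\delta/4)\ell$.

The expected number of other genes is $O(n/\ell)$. By Markov's inequality, it is likely that $\sum y_g\le Cn$ and that the good genes have $D'\ge D-Cn/\ell$ slots in $T$.

*Filling the slots.* Assign to each slot of a good gene $g$ an integer level $j$ with $0\le j\le(1-\delta/4)\ell$. Fill the slots of $g$ in order of increasing level, choosing from $I_{y_g+j}$ and avoiding genes equal or close to earlier choices for $g$.

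If $j\le3\ln\ell$, this excludes only the earlier choices themselves, because $g$ is good. Otherwise it excludes at most $d\ell^2/\delta\le e^j$ genes. At least $e^j$ choices remain in either case.

For the chosen set $Q$, the largest eigenvalue of $\hat\Sigma_Q$ is at most $1+C/\ell$ by (3). Projecting $z_g$ on $X_Q$ alone in (4), we obtain
$$\omega(g,P_g)\ge\frac{|z_g|^2}{2q}\,\zeta_Q^{\top}\hat\Sigma_Q^{-1}\zeta_Q\ge\sum_{\text{slots of }g}(a_g-y_g-j)-C .$$
Leave all other slots empty. Since $\sum_i\ln(n/i)\le n$ and $a(D-D')\le Cn$, the merit is at least $-\sum j-Cn$.

*Counting.* Allow the levels $u-v,\dots,u+v$, where $v=\lfloor\delta u/4\rfloor$. The sum of $D'$ independent uniform levels has a symmetric unimodal distribution. Thus at least $(2v+1)^{D'}/(2vD'+1)$ level assignments have sum $uD'$. Each gives at least $e^{uD'}$ fillings, and a network arises at most $(d!)^n$ times in total. The claim follows because $2v+1\ge c(u+1)$ and $(D-D')(u+\ln(u+1))\le Cn$. ∎

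### Separating chance edges from the rest

The upper bound has to cover all networks, including those that use a wrong order and compensate with extra edges.

Call two genes *near* if their correlation exceeds $(q\ell)^{-1/2}$ in absolute value. True pairs are near. By (2) and (A4), each gene is near at most $n^{1-\delta/2}$ genes.

A gene $g$ is *regular* in $N$ if no member of $Q_g$ is near another member of $P_g\cup\{g\}$. Otherwise it is *irregular*. Choosing an offending member of $Q_g$ last, we see that
$$g\text{ has at most }Cn^{j-\delta/2}\text{ irregular parent sets with }|Q_g|=j. \tag{6}$$

The *core* $H$ of $N$ is obtained by emptying all slots of regular genes. Thus $\mu(H)=\mu(N)$. Let $\iota(H)$ be the number of irregular genes, and put
$$\Psi(H)=\Lambda(H)+a\mu(H)+\sum_{g\text{ irregular}}\big(\omega(g,P_g)+\lambda(d-|P_g|)-ak_g\big).$$

In the next lemma, $(g,A,h)$ ranges over the triples in which $A$ consists of fewer than $d$ neighbours of $g$ in $T$, and $h$ is near no member of $A\cup\{g\}$.

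**LEMMA 4.** *There are random variables $\xi(g,A,h)$, each with density $e^{-x}/\sqrt{\pi x}$, for which the following is likely. Give a slot of a regular gene $g$ the value $\xi(g,A_g,h)$ if $h$ fills it, and the value $\lambda$ if it is empty. Then every network $N$ with core $H$ satisfies*
$$\Phi(N)\le\Psi(H)+\sum_{\text{slots of regular genes}}(\text{value}-a)+Cn .$$

**PROOF.** Let $\gamma(g,A,h)=s_0(g,A)-s_0(g,A\cup\{h\})$. We first show that these gains add up. Let $g$ be regular with parents $A\cup Q$, and recall that
$$s_0(g,P)=\tfrac q2\big(\ln\det\hat\Sigma_{P\cup\{g\}}-\ln\det\hat\Sigma_P\big).$$
For $B=A$ or $B=A\cup\{g\}$, consider the Schur complement of $\hat\Sigma_B$ in $\hat\Sigma_{B\cup Q}$. By (3) and regularity, its diagonal entries are
$$\det\hat\Sigma_{B\cup\{h\}}/\det\hat\Sigma_B=1+O(\rho),$$
and its off-diagonal entries are $\hat\Sigma_{hh'}+O(\rho^2)=O(\rho)$. Its log-determinant is thus the sum of the logarithms of its diagonal entries, minus $\sum_{h<h'}\hat\Sigma_{hh'}^2$, plus $O(\rho^3)$. The middle term is the same for both choices of $B$, and $q\rho^3\le1$. Hence
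$$s_0(g,A)-s_0(g,A\cup Q)=\sum_{h\in Q}\gamma(g,A,h)+O(1).$$

Next we bound one gain. Write $X_g=X_Ab+b_hX_h+\sigma z$, with $z$ standard normal and independent of $X_A$ and $X_h$. Since $h$ is near no member of $A\cup\{g\}$, (A2) gives $b_h=O((q\ell)^{-1/2})$. Let $x$ be the residual of $X_h$ regressed on $X_A$. Then $Z=\langle z,x\rangle/|x|$ is standard normal, and we set $\xi=Z^2/2$. We have
$$\mathrm{RSS}(g,A)-\mathrm{RSS}(g,A\cup\{h\})=(\sigma Z+b_h|x|)^2 .$$
By (3), $|x|^2\le2q$ and $\mathrm{RSS}(g,A\cup\{h\})=q\sigma^2(1+O(1/\ell))$. It is likely that $Z^2\le C\ell$ for all triples. Using $\ln(1+t)\le t$, we then get
$$\gamma\le\tfrac12\big(|Z|+C\ell^{-1/2}\big)^2(1+C/\ell)\le\xi+C .$$

Finally, each gene has boundedly many possible sets $A_g$. By (5) and Markov's inequality, it is likely that the overfits of all these sets total at most $Cn$. Comparing $N$ with $H$, and using $\sum_gk_g=D+\mu$, gives the inequality. ∎

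**LEMMA 5.** *Let $\alpha=\delta/(80d+96)$. It is likely that, for all $\beta\in[1,1+\alpha]$,*
$$\sum_{\text{cores }H}\exp\Big(\beta\Psi(H)+\tfrac\delta4\ell\,\iota(H)+\ell^{3/2}\mu(H)\Big)\le e^{Cn}.$$

**PROOF.** We first show that missing true pairs is costly. Let $\Sigma_H$ be the covariance matrix of one array under $p_H$. For a topological order of $H$,
$$\frac{\det\Sigma_H}{\det\Sigma}=\prod_g\frac{\operatorname{Var}(g\mid P_g)}{\operatorname{Var}(g\mid\text{all earlier genes})}.$$
Every factor is at least one. If $g$ is the later member of a missing true pair, (A3) makes its factor at least $1/(1-\delta^2)$. Since $T$ has bounded degree, the logarithms $x_1,\dots,x_n$ of the eigenvalues of $\Sigma^{-1}\Sigma_H$ have sum at least $c\mu$. A Gaussian integral and the convexity of $\ln\cosh$ give
$$\mathbb Ee^{\Lambda(H)/2}=\prod_i\cosh(x_i/2)^{-q/2}\le e^{-cq\mu^2/n}.$$
Also $\sum_Hn^{-d\iota(H)}\le e^{Cn}$. By Markov's inequality, it is therefore likely that all cores satisfy
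$$\Lambda(H)\le Cn+2d\ell\,\iota-cq\mu^2/n. \tag{7}$$
By (5) with $t=1/2$ and a union bound, it is also likely that every overfit is at most $(2d+4)\ell$.

Let $\Omega(H)$ be the total overfit of the irregular genes, and put $V(H)=\Lambda(H)+(1-\alpha)\Omega(H)$. The factor $e^{\Lambda(H)}$ changes the distribution of the data from $p_T$ to $p_H$. Under $p_H$, the noise of each gene is independent of all earlier genes, so the overfits are independent and obey (5). Thus $\mathbb Ee^{V}\le e^{Cn}$, and by Jensen's inequality $\mathbb Ee^{(1-\alpha)V}\le e^{Cn}$. By (6) and Markov's inequality, it is likely that
$$\sum_He^{(1-\alpha)V(H)}\prod_{g\text{ irregular}}n^{\delta/2-|Q_g|}\le e^{Cn}. \tag{8}$$

We compare the required sum with (8) term by term. By (7) and the bound on the overfits,
$$
\begin{aligned}
\beta(\Lambda+\Omega)&=(1-\alpha)V+(\beta-1+\alpha)\Lambda+\big(\beta-(1-\alpha)^2\big)\Omega\\
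&\le(1-\alpha)V+Cn+\tfrac\delta8\ell\,\iota-cq\mu^2/n .
\end{aligned}
$$
Since $q\ge\ell^3$, we have $\beta a\mu+\ell^{3/2}\mu-cq\mu^2/n\le Cn$. Since $\lambda\le a$, each irregular gene satisfies
$$e^{\beta(\lambda(d-|P_g|)-ak_g)}\le e^{-a|Q_g|}\le n^{\delta/8-|Q_g|}.$$
Every term of the required sum is therefore at most $e^{Cn}$ times the corresponding term of (8). ∎

### The cost of sharing false edges

**LEMMA 6.** *Let $L\in[1/\alpha,\ell]$ be chosen independently of the data, and put $\beta=1+1/L$. The following are likely.*

*(i) Every network $N$ satisfies*
$$\sum_{\text{slots of regular genes}}\max(a-\text{value},0)+\tfrac\delta4\ell\,\iota+\ell^{3/2}\mu\le-\Phi(N)+Cn .$$

*(ii) Every set $F$ of false pairs satisfies*
$$\sum_{N\text{ containing }F}e^{\beta\Phi(N)}\le e^{Cn}L^{D-|F|}.$$

**PROOF.** Summing over the triples $(g,A,h)$ with a given $g$, define
$$Y_g=1+\frac1L\sum_{\xi\le a}e^{\beta(\xi-a)}+\sum_{\xi>a}e^{(\xi-a)/2}.$$
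There are at most $Cn$ such triples, and $ne^{-a}=\sqrt\ell$. The last sum therefore has bounded expectation. Splitting the integral at $a/2$ shows that the first sum has expectation at most
$$C\sqrt\ell\int_0^ae^{-(a-x)/L}x^{-1/2}\,dx\le C\big(L+\ell e^{-a/(2L)}\big)\le CL .$$
Hence $\mathbb EY_g\le C$, and it is likely that
$$\prod_gY_g\le\Big(\frac1n\sum_gY_g\Big)^n\le e^{Cn}.$$

No slot of $g$ has a value above $a+2\ln Y_g$. The excesses over $a$ thus total at most $Cn$ in any network. Part (i) follows from Lemma 4 and a single term of Lemma 5, taken with exponent one.

For (ii), we may assume $|F|\le dn$. Fix the core and one of the at most $2^{dn}$ orientations of $F$. Each edge of $F$ occupies a slot, so at most $D+\mu-|F|$ slots remain to be chosen.

For a slot of a regular gene $g$, any one choice has $e^{\beta(\text{value}-a)}\le Y_g^4$. The sum of this quantity over all choices, including the empty one, is at most $LY_g+Y_g^4\le2LY_g^4$. By Lemma 4, the networks with this core and orientation contribute at most
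$$e^{\beta\Psi(H)+Cn}L^{D+\mu-|F|}.$$
Since $L^\mu\le\exp(\ell^{3/2}\mu)$, Lemma 5 bounds the sum over cores. ∎

**PROOF OF THEOREM 2.** Let $u$ be the least nonnegative integer with
$$(u+1)^De^{uD-C_0n}\ge2^{dn}m .$$
It does not depend on the data. Its definition and minimality give
$$\frac{\ln m}{2dn}\le u\le\frac{\ln m}D+C\le(1-\delta/2)\ell,\qquad(u+1)^De^{uD}\le me^{Cn}. \tag{9}$$
By Lemma 3, each of the $m$ best networks satisfies
$$\Phi(N)\ge-uD-C_0n. \tag{10}$$
An equivalence class has at most $2^{dn}$ members, so (10) also holds for representatives of the $m$ best classes. The rest of the proof uses only that we have a list of $m$ distinct networks satisfying (10).

Suppose first that $\ln m=O(n)$. Then $u$ is bounded, and the left-hand side of Lemma 6(i) is $O(n)$ for every listed network. An empty slot of a regular gene contributes $a-\lambda\ge\delta\ell/2$ to it. Hence only $O(n/\ell)$ slots are empty or belong to irregular genes, and $\mu=O(n/\ell^{3/2})$. Taking $m=1$ proves (a).

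The same bound shows that, for a large enough constant $x$, every listed network has at least $D/2$ false edges with $\xi\ge a-x$. The expected number of triples with $\xi\ge a-x$ is $O(n)$. It is therefore likely that all these edges lie in one set $\mathcal S$ of $O(n)$ false pairs. Since $\sum_{e\in\mathcal S}f_m(e)\ge D/2$, the Cauchy–Schwarz inequality gives
$$\operatorname{err}(m)\ge\frac{D^2}{4|\mathcal S|}\ge cn .$$
This proves (b), with $c$ also depending on the bound on $(\ln m)/n$.

Now suppose that $(\ln m)/n\to\infty$, and take $L=u+1$, which is admissible in Lemma 6 by (9). Lemma 6(i) and (10) give $\mu\le Cn/\sqrt\ell$ for every listed network. The true pairs thus contribute at most $Cn/\sqrt\ell$ to the error.

By Lemma 6(ii), (9) and (10), the fraction of listed networks that contain a given set $F$ of false pairs is at most
$$\frac1m\,e^{\beta(uD+C_0n)}e^{Cn}L^{D-|F|}\le e^{C'n}L^{-|F|}.$$
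Here we used $\beta u\le u+1$.

Draw two listed networks independently and uniformly. The expected number of false pairs they share is $\sum_{e\text{ false}}f_m(e)^2$. The first network contains at most $2^{dn}$ sets of false pairs, so the two share at least $k$ false pairs with probability at most $2^{dn}e^{C'n}L^{-k}$. For $k=\lceil(C'+d+1)n/\ln L\rceil$, this is at most $e^{-n}$. Consequently
$$\operatorname{err}(m)\le k+dne^{-n}+Cn/\sqrt\ell\le Cn/\ln L .$$
The lower bound on $u$ in (9) completes the proof of (c). ∎

## DISCUSSION AND CONCLUSION

Under (A1)–(A4), the advantage of motifs has a simple explanation. Each unused parent slot offers about $n$ chance correlations, and the optimal network takes one of the strongest. A list of exponential length can only trade these for a bounded number of rivals per gene, so false edges recur. A super-exponential list spreads over unboundedly many rivals, while true edges remain too valuable to lose. Theorem 1 makes the frequencies in such a list computable within a polynomial factor of the dynamic program for one optimal network.

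Theorem 2 compares motifs with the optimal network under the same score. Stronger penalties are a known alternative remedy for overfitting (Chen and Chen, 2008; van de Geer and Bühlmann, 2013), and suitably tuned independence tests recover sparse networks under related assumptions (Kalisch and Bühlmann, 2007). We claim no advantage over these methods. The theorem shows that counting over the best networks corrects a penalty that is too weak, with one choice of $m$ for all admissible targets.

Several questions remain open:

- Theorem 2 is asymptotic and concerns adjacencies and linear Gaussian scores. It does not cover edge directions or the spline-based score used by Ott *et al.* (2005).
- Part (b) does not exclude that a high frequency threshold succeeds with fewer networks.
- Part (c) gives a large motif that each listed network contains up to $o(n)$ edges. We have not shown that an exactly shared subgraph is equally large.
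- Theorem 1 estimates the frequency of any given motif, but finding the most frequent motif of a given size still requires a search over the short list. Its polynomial factor is also large, and we have not implemented the algorithm.

## REFERENCES

Arenas,M., Croquevielle,L.A., Jayaram,R. and Riveros,C. (2021) #NFA admits an FPRAS: efficient enumeration, counting, and uniform generation for logspace classes. *J. ACM*, **68**(6).

Chen,E.Y.-J., Choi,A. and Darwiche,A. (2016) Enumerating equivalence classes of Bayesian networks using EC graphs. *Proc. AISTATS*, 591–599.

Chen,J. and Chen,Z. (2008) Extended Bayesian information criteria for model selection with large model spaces. *Biometrika*, **95**, 759–771.

Chen,Y. and Tian,J. (2014) Finding the k-best equivalence classes of Bayesian network structures for model averaging. *Proc. AAAI*, 2431–2438.

Chickering,D.M. (1995) A transformational characterization of equivalent Bayesian network structures. *Proc. UAI*, 87–98.

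Cohen,E. (1997) Size-estimation framework with applications to transitive closure and reachability. *J. Comput. Syst. Sci.*, **55**, 441–453.

Derrida,B. (1981) Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B*, **24**, 2613–2626.

Gopalan,P., Klivans,A., Meka,R., Štefankovič,D., Vempala,S. and Vigoda,E. (2011) An FPTAS for #Knapsack and related counting problems. *Proc. FOCS*, 817–826.

Harviainen,J. and Koivisto,M. (2024) Faster perfect sampling of Bayesian network structures. *Proc. UAI*, PMLR **244**, 1558–1568.

Kalisch,M. and Bühlmann,P. (2007) Estimating high-dimensional directed acyclic graphs with the PC-algorithm. *J. Mach. Learn. Res.*, **8**, 613–636.

Liao,Z.A., Sharma,C., Cussens,J. and van Beek,P. (2019) Finding all Bayesian network structures within a factor of optimal. *Proc. AAAI*; arXiv:1811.05039.

Meel,K.S. and de Colnet,A. (2025) Towards practical FPRAS for #NFA: exploiting the power of dependence. arXiv:2506.23561.

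Mihalák,M., Šrámek,R. and Widmayer,P. (2016) Approximately counting approximately-shortest paths in directed acyclic graphs. *Theory Comput. Syst.*, **58**, 45–59.

Ott,S., Imoto,S. and Miyano,S. (2004) Finding optimal models for small gene networks. *Pac. Symp. Biocomput.*, **9**, 557–567.

Ott,S., Hansen,A., Kim,S.-Y. and Miyano,S. (2005) Superiority of network motifs over optimal networks and an application to the revelation of gene network evolution. *Bioinformatics*, **21**, 227–238.

Studený,M., Hemmecke,R. and Lindner,S. (2010) Characteristic imset: a simple algebraic representative of a Bayesian network structure. *Proc. PGM*.

Suter,P., Kuipers,J., Moffa,G. and Beerenwinkel,N. (2021) Bayesian structure learning and sampling of Bayesian networks with the R package BiDAG. arXiv:2105.00488.

Tian,J. and He,R. (2009) Computing posterior probabilities of structural features in Bayesian networks. *Proc. UAI*; arXiv:1205.2612.

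Tian,J., He,R. and Ram,L. (2010) Bayesian model averaging using the k-best Bayesian network structures. *Proc. UAI*; arXiv:1203.3520.

van de Geer,S. and Bühlmann,P. (2013) ℓ₀-penalized maximum likelihood for sparse directed acyclic graphs. *Ann. Statist.*, **41**, 536–567.

Verma,T. and Pearl,J. (1990) Equivalence and synthesis of causal models. *Proc. UAI*.
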